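\documentclass[11pt, letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sc]{mathpazo}
\usepackage{booktabs, enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dK}{d_{\mathrm K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

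\title{\bfseries Variance Bounds for Cumulants of Sums\\ with a Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a finite sum of centered random variables, each bounded by $A$, with a dependency graph of maximum degree $\Delta-1$, and let $\sigma^2$ be the variance of $S$. We prove that
\[
|\kappa_n(S)|\le n!\,\sigma^2\,(700\,\Lambda A)^{n-2}\qquad(n\ge3),
\]
where $\Lambda$ is the smaller of $\Delta(1+\log\Delta)$ and the size of the largest ball of radius three in the graph. Neither the number of summands nor the sum of their variances appears, so the bound survives any amount of cancellation. It is optimal up to the constant and the factor $1+\log\Delta$. For unbounded summands, one Lyapunov fraction of order $p$ controls the standardized cumulants of all orders from $3$ to $p$.

Consequently, for uniformly bounded summands and bounded degree, the central limit theorem holds whenever $\sigma\to\infty$, with the optimal rate $1/\sigma$. We also obtain Bernstein and Rosenthal inequalities with the true variance. For graphs of bounded degree, Lindeberg's condition alone implies asymptotic normality, and every limit law is Gaussian if the largest summand tends to zero in probability.

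The proof tilts the underlying measure by a Riesz product and uses the fact that the variance of $S$ remains nonnegative. Exact independence is needed: under strong mixing, at any prescribed rate, the conclusion fails.
\end{abstract}

\section{Introduction}

Bounds on cumulants are most useful when they are applied to sums. Zhang \cite{Zha25} recently gave explicit factorial bounds for the $n$-th cumulant in terms of the $n$-th absolute moment, and deduced that the standardized cumulants of an independent sum are controlled by its Lyapunov fractions. In particular, if $S$ is a sum of independent centered variables bounded by $A$, and $\sigma^2=\Var(S)$, then
\begin{equation}\label{eq:indep}
|\kappa_n(S)|\le n!\,\sigma^2(CA)^{n-2}.
\end{equation}
The number of summands does not enter. Bernstein's inequality, the Berry--Esseen rate $A/\sigma$ and Lindeberg's theorem all follow from this one estimate.

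The proof of \eqref{eq:indep} uses the identity $\sigma^2=\sum_v\Var(X_v)$, which is lost as soon as the summands are dependent. Even when each summand interacts with only a few others, they may cancel almost completely. This happens for telescoping sums and for fields that nearly obey a conservation law. Term-by-term estimates cannot see such cancellation. We ask whether \eqref{eq:indep} nevertheless holds for sums with a dependency graph, that is, whether cancellation in the second cumulant forces the same cancellation in all higher ones.

\paragraph{Related Work.}
Consider $N$ centered summands bounded by $A$, with a dependency graph of maximum degree $\Delta-1$. Three kinds of argument have been used.

\emph{Counting methods} add up contributions from connected groups of summands. Janson \cite{Jan88} proved asymptotic normality in this way when $(N/\Delta)^{1/m}\Delta A/\sigma\to0$ for some fixed $m$. F\'eray, M\'eliot and Nikeghbali \cite{FMN16} sharpened his cumulant estimate to
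\begin{equation}\label{eq:FMN}
|\kappa_n(S)|\le 2^{n-1}n^{n-2}N\Delta^{n-1}A^n .
\end{equation}
Stein's method gives the rate $N\Delta^2A^3/\sigma^3$ in Kolmogorov distance \cite{Rin94}; see \cite{CS04,JL24} for unbounded summands and \cite{Cra26} for recent work on moderate deviations. The Bernstein inequality of \cite{Jan04} has a variance term of order $\Delta\sum_v\Var(X_v)$. These estimates lose their force when $\sigma^2$ is much smaller than $\sum_v\Var(X_v)$.

\emph{Analytic methods} start from a zero-free region of the moment generating function, as in the work of Michelen and Sahasrabudhe \cite{MS19}, Eremenko and Fryntov \cite{EF21}, and Dinh, Ghosh, Tran and Tran \cite{DGTT21}. Inserting \eqref{eq:FMN} into \cite[Corollary~1.3]{DGTT21} gives the rate $\Delta A\log(2+N/\Delta)/\sigma$. To our knowledge this is the best general bound that can be obtained from existing results. It requires $\sigma\gg\log N$ even for bounded degree, and no argument that uses only \eqref{eq:FMN} can do better (Remark~\ref{rem:logN}).

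\emph{Decomposition methods} rewrite $S$ as a sum of orthogonal terms. For $m$-dependent sequences, Janson \cite{Jan21} showed by a martingale decomposition that a Lindeberg condition suffices, with no assumption on $\sum_v\Var(X_v)$. This is the closest predecessor of our limit theorems. It uses the order of the line, and we know of no earlier version for random fields or general graphs. For functions of boundedly many independent inputs one can use Hoeffding's decomposition, but finitely dependent processes need not be of that form \cite{HL16}.

\paragraph{Our Contribution.}
We extend \eqref{eq:indep} to every dependency graph. Let $\Delta_3$ be the size of the largest ball of radius three in the graph, and put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{\Delta_3,\ \Delta(1+\log\Delta)\}.
\end{equation}
We prove three bounds for a sum $S=\sum_vX_v$ of centered variables with variance $\sigma^2>0$.
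\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt, leftmargin=*]
\item \textbf{Local bound.} If $|X_v|\le A$, then for all $n\ge3$,
\[
|\kappa_n(S)|\le n!\,\sigma^2(11\,\Delta_3A)^{n-2}.
\]
A corresponding inequality holds for joint cumulants.
\item \textbf{Degree bound.} If $|X_v|\le A$, then for all $n\ge3$,
\[
|\kappa_n(S)|\le n!\,\sigma^2\bigl(700\,\Delta(1+\log\Delta)A\bigr)^{n-2}.
\]
\item \textbf{Single-moment bound.} If $L_p=\Delta^{p-1}\sigma^{-p}\sum_v\E|X_v|^p$ is finite, then for $3\le n\le p$,
\[
|\kappa_n(S/\sigma)|\le n!\,\bigl(6000\,(\Lambda/\Delta)\,L_p^{1/(p-2)}\bigr)^{n-2}.
\]
\end{enumerate}

The scale $\Lambda A$ cannot be replaced by anything of smaller order than $\Delta A$. The bounds therefore have the right order for graphs of bounded degree, and for $m$-dependent fields in a fixed dimension uniformly in $m$. We do not know whether the factor $1+\log\Delta$ can be removed for all graphs.

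From (i) and (ii) we derive the theorems of Berry--Esseen, Bernstein, Rosenthal, Lindeberg and L\'evy for dependency graphs, with no assumption on $N$ or on $\sum_v\Var(X_v)$. The main new ingredient is a packing inequality, Lemma~\ref{lem:packing}. It says that the total influence of well-separated regions on the variance of $S$ is at most that variance itself.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the tree bound for joint cumulants and proves the packing inequality. Section~\ref{sec:main} contains the three main bounds. Section~\ref{sec:prefactor} proves the analytic lemma needed for (ii). Section~\ref{sec:sharp} discusses sharpness and shows that mixing cannot replace independence. Section~\ref{sec:apps} gives the applications.

\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{Local Sums and Joint Cumulants}

Let $G$ be a finite graph with vertex set $V$ and graph distance $d$, and write $N=|V|$. For $j\ge1$ let
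\[
\Delta_j=\max_{v\in V}|\{u:d(u,v)\le j\}|,\qquad \Delta=\Delta_1 .
\]
Then $\Delta\le\Delta_3\le\Delta^3$ and $\Delta\le\Lambda$. The letter $C$ denotes an absolute constant whose value may change.

\begin{definition}
Let $(\F_v)_{v\in V}$ be $\sigma$-fields, and let $\F_U$ be generated by $(\F_v)_{v\in U}$. We call $G$ a \emph{dependency graph} if $\F_U$ and $\F_{U'}$ are independent whenever $d(U,U')\ge2$, that is, whenever $U$ and $U'$ are disjoint and no edge joins them.

A \emph{local sum} is a sum $S=\sum_{v\in V}X_v$ in which each $X_v$ is real, $\F_v$-measurable, square integrable and centered. It has \emph{bound $A$} if $|X_v|\le A$ almost surely for all $v$. We write $\sigma^2=\E[S^2]$.
\end{definition}

From now on $G$ is a dependency graph. Only pairs at distance at most one contribute to the variance, so
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_vX_v\Bigr)\le\Delta\sum_v\Var(X_v).
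\end{equation}

We compute with commuting formal variables $z_1,\dots,z_n$ satisfying $z_i^2=0$, and write $z^B=\prod_{i\in B}z_i$. If $\PP(I)$ denotes the set of partitions of $I$, then
\begin{equation}\label{eq:exp}
[z^I]\exp\Bigl(\sum_{B\ne\emptyset}f_Bz^B\Bigr)=\sum_{\pi\in\PP(I)}\prod_{B\in\pi}f_B .
\end{equation}
Joint cumulants are defined by
\[
\log\E\Bigl[\prod_{i=1}^n(1+z_iY_i)\Bigr]=\sum_{B\ne\emptyset}\kappa(Y_i:i\in B)\,z^B,
\]
whenever the products involved are integrable. They are symmetric and multilinear, and from order two on they are unchanged by adding constants. As usual, $\kappa_n(Y)=\kappa(Y,\dots,Y)$.

\subsection{The Tree Bound}

For $\bv=(v_1,\dots,v_n)\in V^n$, let $G_j[\bv]$ be the graph on $[n]=\{1,\dots,n\}$ in which distinct $i,i'$ are adjacent when $d(v_i,v_{i'})\le j$. Let $t_j(\bv)$ be its number of spanning trees. There are $n^{n-2}$ trees on $[n]$, and each can be mapped into $V$ one edge at a time. Hence, for every $i\in[n]$ and $v\in V$,
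\begin{equation}\label{eq:cayley}
\sum_{\bv\in V^n:\ v_i=v}t_j(\bv)\le n^{n-2}\Delta_j^{\,n-1}.
\end{equation}

The next lemma is due to F\'eray, M\'eliot and Nikeghbali \cite[Chapter~9]{FMN16}. We recall the argument because we need it with general H\"older exponents.

\begin{lemma}\label{lem:tree}
Let $Y_i\in L^{q_i}$ be $\F_{v_i}$-measurable for $i\in[n]$, where $\sum_i1/q_i\le1$. Then
\[
|\kappa(Y_1,\dots,Y_n)|\le2^{n-1}t_1(\bv)\prod_{i=1}^n\|Y_i\|_{q_i}.
\]
In particular, the cumulant vanishes when $G_1[\bv]$ is disconnected.
\end{lemma}

\begin{proof}
Put $\Gamma=G_1[\bv]$ and $m_B=\E[\prod_{i\in B}Y_i]$. The moment $m_I$ factorizes over the connected components of $I$ in $\Gamma$. Therefore
\[
m_I=\sum_{\pi}\prod_{B\in\pi}m_B\prod_{\{B,B'\}\subset\pi}\bigl(1-\one\{\text{an edge joins $B$ and $B'$}\}\bigr),
\]
where $\pi$ runs over the partitions of $I$ into connected blocks. Expand the last product as a signed sum over spanning subgraphs of the quotient graph $\Gamma/\pi$, and group the blocks into components. Comparison with \eqref{eq:exp} gives
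\[
\kappa(Y_1,\dots,Y_n)=\sum_\pi\phi(\Gamma/\pi)\prod_{B\in\pi}m_B .
\]
Here $\pi$ runs over the partitions of $[n]$ into connected blocks, and $\phi(\Gamma')$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of $\Gamma'$.

Penrose's inequality \cite{Pen67} states that $|\phi(\Gamma')|$ is at most the number of spanning trees of $\Gamma'$. A partition $\pi$ together with a spanning tree of $\Gamma/\pi$ lifts to a spanning tree of $\Gamma$ in which the edges between blocks are marked. The marked tree determines the pair, so $\sum_\pi|\phi(\Gamma/\pi)|\le2^{n-1}t_1(\bv)$. H\"older's inequality bounds each product of moments by $\prod_i\|Y_i\|_{q_i}$.
\end{proof}

Summing Lemma~\ref{lem:tree} by means of \eqref{eq:cayley} gives \eqref{eq:FMN}.

\subsection{A Packing Inequality via Riesz Products}

Fix a local sum $S$. The following quantity measures how strongly information from a region can affect the first two moments of $S$.

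\begin{definition}
For a nonempty $U\subset V$, let $\mathcal H(U)$ be the set of real $\F_U$-measurable variables $H$ with $\E[H]=0$ and $|H|\le1$. Put
\[
b(U)=\sup_{H\in\mathcal H(U)}\Bigl(\bigl|\E[S^2H]\bigr|+\E[SH]^2\Bigr).
\]
\end{definition}

We test against products of the form $\prod_i(1+H_i)$, a classical device in the theory of lacunary Fourier series.

\begin{lemma}[Packing inequality]\label{lem:packing}
If $U_1,\dots,U_m$ are at pairwise distance at least $4$, then
\[
\sum_{i=1}^m b(U_i)\le\sigma^2 .
\]
\end{lemma}

\begin{proof}
Choose $H_i\in\mathcal H(U_i)$. After a change of sign we may assume that $\E[S^2H_i]\le0$. Let $\bar U_i=\{u:d(u,U_i)\le1\}$. These sets are at pairwise distance at least $2$, so the $\sigma$-fields $\F_{\bar U_i}$ are mutually independent. In particular,
\[
R=\prod_{i=1}^m(1+H_i)=\sum_{I\subset[m]}H_I,\qquad H_I=\prod_{i\in I}H_i,
\]
is a probability density.

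If $i\in I$ and $u,w\notin\bar U_i$, then $H_i$ is centered and independent of $(X_u,X_w,H_{I\setminus\{i\}})$. Hence $\E[X_uH_I]=\E[X_uX_wH_I]=0$. Since the sets $\bar U_i$ are disjoint, it follows that
\[
\E[SH_I]=0\quad(|I|\ge2),\qquad \E[S^2H_I]=0\quad(|I|\ge3).
\]
Write $S_i=\sum_{u\in\bar U_i}X_u$ and $a_i=\E[SH_i]$. The same observation gives $a_i=\E[S_iH_i]$ and, for $i\ne j$,
\[
\E[S^2H_iH_j]=2\,\E[S_iH_i\,S_jH_j]=2a_ia_j .
\]
The variance of $S$ under the density $R$ is therefore
\begin{align*}
\E[S^2R]-\E[SR]^2
&=\sigma^2+\sum_i\E[S^2H_i]+2\sum_{i<j}a_ia_j-\Bigl(\sum_ia_i\Bigr)^2\\
&=\sigma^2-\sum_i\Bigl(\bigl|\E[S^2H_i]\bigr|+a_i^2\Bigr).
\end{align*}
A variance is nonnegative. Taking the supremum over each $H_i$ proves the lemma.
\end{proof}

\begin{corollary}\label{cor:weighted}
Let $(U_\alpha)$ be a finite family of nonempty subsets of $V$, with weights $w_\alpha\ge0$. Suppose that
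\[
\sum_{\beta:\ d(U_\alpha,U_\beta)\le3}w_\beta\le w^*\qquad\text{for every }\alpha .
\]
Then $\sum_\alpha w_\alpha\,b(U_\alpha)\le w^*\sigma^2$.
\end{corollary}

\begin{proof}
Select an index $\alpha$ for which $b(U_\alpha)$ is largest, and remove every $\beta$ with $d(U_\alpha,U_\beta)\le3$, including $\alpha$. The removed indices contribute at most $w^*b(U_\alpha)$ to the sum. Repeat until no index remains. The selected sets are at pairwise distance at least $4$, so Lemma~\ref{lem:packing} applies to them.
\end{proof}

\section{Main Results: Variance Bounds for Cumulants}
\label{sec:main}

\subsection{The Local Bound}

We keep two copies of $S$ intact and expand only the remaining arguments of the cumulant. This preserves the cancellation inside $S$.

\begin{lemma}\label{lem:pinned}
Let $S$ be a local sum, let $k\ge1$ and $\bv\in V^k$, and let $Y_i\in\mathcal H(\{v_i\})$ for $i\in[k]$. Write $U_\bv=\{v_1,\dots,v_k\}$, and let $f(\bv)$ be the number of spanning forests of $G_1[\bv]$, that is, of its acyclic edge sets. Then
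\[
|\kappa(S,S,Y_1,\dots,Y_k)|\le2^kf(\bv)\,b(U_\bv).
\]
\end{lemma}

\begin{proof}
Let $Q=\prod_{i}(1+z_iY_i)$, and define the Wick products $W_I$ by
\[
W=\frac{Q}{\E[Q]}=\sum_{I\subset[k]}W_Iz^I .
\]
Each $W_I$ is $\F_{U_\bv}$-measurable. Also $W_\emptyset=1$ and $\E[W]=1$, so $W_I$ is centered for $I\ne\emptyset$. With two further variables satisfying $s^2=t^2=0$, the coefficient of $st$ in $\log\E[(1+sS)(1+tS)Q]$ is $\E[S^2W]-\E[SW]^2$. Since $\E[S]=0$, we obtain
\begin{equation}\label{eq:wick}
\kappa(S,S,Y_1,\dots,Y_k)=\E[S^2W_{[k]}]-\sum_{\emptyset\ne I\subsetneq[k]}\E[SW_I]\,\E[SW_{[k]\setminus I}].
\end{equation}

The $Y_i$ are centered, so
\[
W=\exp\Bigl(\sum_iz_iY_i-\sum_{|B|\ge2}\kappa(Y_i:i\in B)z^B\Bigr).
\]
By \eqref{eq:exp} and Lemma~\ref{lem:tree}, $|W_I|\le\omega_I$, where $\omega_I$ is the sum of $2^{\#\text{edges}}$ over the spanning forests of the subgraph of $G_1[\bv]$ induced on $I$. Thus $W_I/\omega_I\in\mathcal H(U_\bv)$ for $I\neq\emptyset$, and
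\[
|\E[S^2W_I]|\le\omega_I\,b(U_\bv),\qquad|\E[SW_I]|\le\omega_I\,b(U_\bv)^{1/2}.
\]
With $\omega_\emptyset=1$, the absolute value of \eqref{eq:wick} is at most $b(U_\bv)\sum_{I\subset[k]}\omega_I\,\omega_{[k]\setminus I}$. In this last sum a spanning forest of $G_1[\bv]$ with $c$ components appears $2^c$ times, each time with weight $2^{k-c}$. The sum is therefore $2^kf(\bv)$.
\end{proof}

\begin{theorem}\label{thm:joint}
Let $S,S'$ be local sums with variances $\sigma^2,\sigma'^2$. Let $k\ge1$, and let $T_1,\dots,T_k$ be local sums with bounds $A_1,\dots,A_k$. Then
\[
|\kappa(S,S',T_1,\dots,T_k)|\le c_k\,\sigma\sigma'\prod_{i=1}^kA_i,
\]
where
\[
c_k=\tfrac12\min\Bigl\{(4k\Delta_3)^k,\ \ k^2\Delta^4\bigl(4(k+2)\Delta\bigr)^k\Bigr\}.
\]
\end{theorem}

\begin{proof}
By scaling we may take $A_i=1$. The cumulant is a symmetric bilinear form in $(S,S')$. A bound by $c_k\sigma^2$ on the diagonal gives $c_k(\sigma^2+\sigma'^2)/2$ by polarization, and then $c_k\sigma\sigma'$ by rescaling. So we may take $S'=S$. Writing $T_i=\sum_vY_{i,v}$, we have
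\[
\kappa(S,S,T_1,\dots,T_k)=\sum_{\bv\in V^k}\kappa(S,S,Y_{1,v_1},\dots,Y_{k,v_k}).
\]

Suppose that the term indexed by $\bv$ is nonzero. Expanding the two copies of $S$ and using Lemma~\ref{lem:tree}, we find $u,u'\in V$ for which $G_1[u,u',\bv]$ is connected. Then $G_3[\bv]$ is connected as well. Indeed, along a simple path in $G_1[u,u',\bv]$, successive entries of $\bv$ are separated by at most the two additional entries.

Every spanning forest of $G_1[\bv]$ therefore extends to a spanning tree of $G_3[\bv]$, and also to a spanning tree of $G_1[u,u',\bv]$. Either tree has at most $k-1$ edges between entries of $\bv$, and so contains at most $2^{k-1}$ such forests. Hence $f(\bv)\le2^{k-1}w(\bv)$ for each of the two weights
\[
w(\bv)=t_3(\bv)\qquad\text{and}\qquad w(\bv)=\sum_{u,u'\in V}t_1(u,u',\bv).
\]
Lemma~\ref{lem:pinned} now gives, for either weight,
\begin{equation}\label{eq:weighted}
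|\kappa(S,S,T_1,\dots,T_k)|\le2^{2k-1}\sum_{\bv\in V^k}w(\bv)\,b(U_\bv).
\end{equation}

If $d(U_\bv,U_{\bv'})\le3$, then one of the $k$ entries of $\bv'$ lies among the at most $k\Delta_3$ vertices within distance $3$ of $U_\bv$. By \eqref{eq:cayley}, the hypothesis of Corollary~\ref{cor:weighted} holds for the first weight with
\[
w^*=k^2\Delta_3\cdot k^{k-2}\Delta_3^{k-1}=(k\Delta_3)^k,
\]
and for the second weight with
\[
w^*=k^2\Delta_3\cdot(k+2)^k\Delta^{k+1}\le k^2\Delta^4\bigl((k+2)\Delta\bigr)^k .
\]
In both cases the right side of \eqref{eq:weighted} is at most $2^{2k-1}w^*\sigma^2$.
\end{proof}

\begin{corollary}\label{cor:local}
If $S$ is a local sum with bound $A$, then $|\kappa_n(S)|\le n!\,\sigma^2(11\,\Delta_3A)^{n-2}$ for all $n\ge3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:joint} with $k=n-2$, and use $k^k\le e^kk!$ and $4e<11$.
\end{proof}

\subsection{Refinement in Terms of the Degree}

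The number $\Delta_3$ can be of order $\Delta^3$. The second bound in Theorem~\ref{thm:joint} has the correct growth $\Delta^{n-2}$, at the cost of a prefactor $\Delta^4$ that does not depend on $n$. We trade this prefactor for a logarithm.

\begin{theorem}\label{thm:degree}
Let $S$ be a local sum with bound $A$ and $\sigma>0$, and let $q=\min\{\Delta,\ N\Delta A^2/\sigma^2\}$. Then $q\ge1$, and
\[
|\kappa_n(S)|\le n!\,\sigma^2\bigl(700\,\Delta(1+\log q)A\bigr)^{n-2}\qquad(n\ge3).
\]
\end{theorem}

\begin{proof}
We have $q\ge1$ by \eqref{eq:var}. Using $n^n\le e^nn!$ in Theorem~\ref{thm:joint} and in \eqref{eq:FMN}, we get
\[
\frac{|\kappa_n(S)|}{n!}\le4\min\{\Delta^4\sigma^2,\ N\Delta A^2\}\,(4e\Delta A)^{n-2}\le4q^4\sigma^2(4e\Delta A)^{n-2}
\]
for $n\ge3$. The same bound is trivial for $n=2$. Let $r=1/(8e\Delta A)$. The series $K(z)=\sum_{n\ge2}\kappa_n(S)z^n/n!$ converges for $|z|<2r$, and there $e^{K(z)}=\E[e^{zS}]$. In particular $\Re K(x+iy)\le K(x)$.

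Put $F(z)=K(rz)/(\sigma r)^2$. Then $F''(0)=1$, and for $|z|\le1$,
\[
|F''(z)|\le4q^4\sum_{n\ge2}n(n-1)2^{2-n}=64q^4 .
\]
Lemma~\ref{lem:ridge} below, with $M=64q^4$, yields
\[
|\kappa_n(S)|\le2\,n!\,\sigma^2\bigl(24e\,\Delta A\log(64\pi q^4)\bigr)^{n-2}.
\]
Finally, $\log(64\pi q^4)\le5.31\,(1+\log q)$ and $2\cdot24e\cdot5.31<700$.
\end{proof}

With $\Lambda$ as in \eqref{eq:Lambda}, Corollary~\ref{cor:local} and Theorem~\ref{thm:degree} show that every local sum with bound $A$ satisfies
\begin{equation}\label{eq:main}
|\kappa_n(S)|\le n!\,\sigma^2(700\,\Lambda A)^{n-2}\qquad(n\ge3).
\end{equation}
When $\sigma=0$ both sides vanish.

\subsection{The Single-Moment Bound}

For independent summands, the Lyapunov fraction of order $n$ is bounded by interpolation between the fractions of orders $2$ and $p$, because the former equals one. For dependent summands the fraction of order $2$ can be arbitrarily large. The cumulants obey the interpolated bound all the same.

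\begin{theorem}\label{thm:moment}
Let $p\ge3$, let $S=\sum_vX_v$ be a local sum with $\sigma>0$, and suppose that
\[
L_p=\Delta^{p-1}\sigma^{-p}\sum_v\E|X_v|^p<\infty .
\]
Then, for every integer $n$ with $3\le n\le p$,
\[
|\kappa_n(S/\sigma)|\le n!\,\bigl(6000\,(\Lambda/\Delta)\,L_p^{1/(p-2)}\bigr)^{n-2}.
\]
\end{theorem}

\begin{proof}
Let $\tau=\sigma L_p^{1/(p-2)}/\Delta$. Put $Z_v=X_v\one\{|X_v|>\tau\}$, $S''=\sum_vZ_v$ and $S'=S-S''$. For $1\le j\le p$,
\begin{equation}\label{eq:large}
\sum_v\E|Z_v|^j\le\tau^{j-p}\sum_v\E|X_v|^p=\tau^{j-2}\sigma^2/\Delta .
\end{equation}
By \eqref{eq:var}, $\Var(S'')\le\sigma^2$, and hence $\Var(S')\le4\sigma^2$. After centering, $S'$ is a local sum with bound $2\tau$. So \eqref{eq:main} gives
\[
|\kappa_n(S')|\le4\,n!\,\sigma^2(1400\,\Lambda\tau)^{n-2}.
\]

Each other term in the multilinear expansion of $\kappa_n(S'+S'')$ contains $j\ge1$ copies of $S''$. Apply Lemma~\ref{lem:tree} with exponent $j$ in those positions and exponent $\infty$ in the others. By the arithmetic--geometric mean inequality, \eqref{eq:cayley} and \eqref{eq:large}, the absolute value of the term is at most
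\[
2^{n-1}\tau^{n-j}\sum_{\bv\in V^n}t_1(\bv)\,\frac1j\sum_{i=1}^j\E|Z_{v_i}|^j
\le2^{n-1}n^{n-2}\sigma^2(\Delta\tau)^{n-2}.
\]
There are fewer than $2^n$ such terms, and $2^{2n-1}n^{n-2}\le7\,n!\,11^{n-2}$ for $n\ge3$. Adding the two estimates gives $|\kappa_n(S)|\le n!\,\sigma^2(6000\,\Lambda\tau)^{n-2}$, which is the claim.
\end{proof}

\section{Analysis of the Prefactor}
\label{sec:prefactor}

It remains to prove the lemma used in Theorem~\ref{thm:degree}. Estimates of this type, and the reflection argument below, are due to Michelen and Sahasrabudhe \cite{MS19}; see also \cite[Lemma~1]{EF21} and \cite[Lemma~2.1]{DGTT21}. We give a version with explicit constants. Its last step is Rogosinski's coefficient bound for typically real functions \cite{Rog32}.

\begin{lemma}\label{lem:ridge}
Let $F$ be holomorphic near the closed unit disk and real on the real axis, with $F''(0)=1$, and let $M\ge2$. Suppose that $|F''|\le M$ and $\Re F(x+iy)\le F(x)$ throughout the disk. Then
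\[
|F^{(n)}(0)|\le2\,n!\,\bigl(3\log(\pi M)\bigr)^{n-2}\qquad(n\ge3).
\]
\end{lemma}

\begin{proof}
Let $h=1/(3\log(\pi M))$, so that $h<1/4$. Write $u(x,y)=\Re F(x+iy)$. Then $u_y=-\Im F'$, and so $|u_y|\le M|y|$. Fix $0<s\le h$, and consider the harmonic function
\[
\psi(x,y)=u(x,y)-u(x,2s-y)\qquad\text{on }[-\tfrac12,\tfrac12]\times[0,s].
\]
It is nonnegative for $y=0$ and vanishes for $y=s$. Moreover,
\[
|\psi(x,y)|\le2Ms(s-y)\le2Ms^2\cos\frac{\pi y}{2s}.
\]
The harmonic function
\[
\psi(x,y)+2Ms^2\cos\frac{\pi y}{2s}\cdot\frac{\cosh(\pi x/(2s))}{\cosh(\pi/(4s))}
\]
is thus nonnegative on the boundary of the rectangle, and hence inside it. Divide by $2(s-y)$ and let $y\uparrow s$. For $|x|\le1/4$ we find
\[
\Im F'(x+is)\ge-\frac{\pi Ms}{2}\cdot2e^{-\pi/(8s)}\ge-s,
\]
because $\pi/(8s)\ge\log(\pi M)$.

Let $g(z)=F'(z)+z=\sum_{m\ge0}g_mz^m$. Its coefficients are real, $g_1=2$, and $\Im g(he^{i\theta})\ge0$ for $0\le\theta\le\pi$. Since $|\sin m\theta|\le m\sin\theta$ on that interval, for $m\ge1$ we have
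\[
|g_m|h^m=\Bigl|\frac2\pi\int_0^\pi\Im g(he^{i\theta})\sin m\theta\,d\theta\Bigr|\le m\,g_1h=2mh .
\]
The lemma follows because $F^{(n)}(0)=(n-1)!\,g_{n-1}$ for $n\ge3$.
\end{proof}

\section{Sharpness and Impossibility of a Mixing Version}
\label{sec:sharp}

The Rademacher benchmark of \cite{Zha25} shows that \eqref{eq:main} has the right form.

\begin{example}
Let $G$ be a disjoint union of cliques of size $\Delta$, so that $\Lambda=\Delta$. Let all variables in a clique equal $A\varepsilon$, where $\varepsilon$ is a uniform sign, chosen independently for each clique. Then
\[
|\kappa_n(S)|=|\kappa_n(\varepsilon)|\,\sigma^2(\Delta A)^{n-2},
\]
and $|\kappa_n(\varepsilon)|\sim2(n-1)!\,(2/\pi)^n$ along even $n$ \cite[Section~7.2]{Zha25}. Hence the factor $700\Lambda$ in \eqref{eq:main} cannot be replaced by any number below $2\Delta/\pi$.
\end{example}

One might expect the same bound when distant summands are only nearly independent. It fails however fast the dependence decays. For a finite sequence $(X_i)$, let $\alpha(j)$ be the strong mixing coefficient: the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over all $i$ and all events $E$ and $E'$ determined by $(X_l)_{l\le i}$ and $(X_l)_{l\ge i+j}$, respectively.

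\begin{proposition}\label{prop:mixing}
Let $\varphi$ be a positive nonincreasing function on the positive integers. There are finite sequences of $\{0,1\}$-valued variables, all satisfying $\alpha(j)\le\varphi(j)$ for every $j\ge1$, whose sums have variance tending to infinity and whose standardized sums converge to a centered Poisson law.
\end{proposition}

\begin{proof}
Given $m\ge2$, choose an integer $J\ge\max\{e^{2m},2/\varphi(m)\}$. Take $J$ independent Bernoulli variables with mean $1/J$, and repeat each of them $m$ times in succession.

At lag $j\ge m$, past and future are independent. At a smaller lag they share at most one Bernoulli variable. Replacing it in the future by an independent copy changes the outcome with probability at most $2/J$, so $\alpha(j)\le2/J\le\varphi(j)$.

The sum is $m$ times a binomial variable with parameters $J$ and $1/J$. Its variance is $m^2(1-1/J)$, and the claim follows on letting $m\to\infty$.
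\end{proof}

\begin{remark}\label{rem:logN}
Take $J=\lceil e^{2m}\rceil$ in this construction, so that $N=mJ$ and $\sigma\sim\frac12\log N$. The cumulant generating function $J\log(1+(e^{mz}-1)/J)$ is bounded by $2e^m\le N$ on the unit disk. Hence $|\kappa_n|\le n!\,N$ for all $n$, although the limit is not normal. Bounds of the form \eqref{eq:FMN} therefore cannot, on their own, give a central limit theorem when $\sigma=O(\log N)$.
\end{remark}

\section{Applications}
\label{sec:apps}

\subsection{Normal Approximation, Tails and Moments}

For $\sigma>0$ write $\dK(S)=\sup_x|\P(S\le x\sigma)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. Inequality \eqref{eq:main} is a Statulevi\v{c}ius condition, and the first two parts of the next result are standard consequences of such conditions \cite{DJS22}. We include the short proofs.

\begin{corollary}[Berry--Esseen and Bernstein]\label{cor:BE}
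Let $S$ be a local sum with bound $A$ and $\sigma>0$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item $\dK(S)\le C\Lambda A/\sigma$.
\item For all $x\ge0$,
\[
\P(S\ge x)\le\exp\Bigl(-\frac{x^2}{2\sigma^2+2800\,\Lambda Ax}\Bigr).
\]
\item If $S$ takes values in a translate of $\mathbb Z$, then $\dK(S)\ge3/(32\sigma+8)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $B=700\Lambda A$ and $\beta=B/\sigma$. Let $K(z)=\sum_{n\ge2}\kappa_n(S)z^n/n!$, which converges for $|z|<1/B$.

(i) For real $t$ with $|t|\le T=1/(8\beta)$, inequality \eqref{eq:main} gives
\[
|K(it/\sigma)+t^2/2|\le\tfrac87\beta|t|^3\le t^2/7 .
\]
Hence $|\E[e^{itS/\sigma}]-e^{-t^2/2}|\le\frac87\beta|t|^3e^{-5t^2/14}$. Esseen's smoothing inequality \cite[XVI.3]{Fel71} yields
\[
\dK(S)\le\frac1\pi\int_{-T}^T\frac{|\E[e^{itS/\sigma}]-e^{-t^2/2}|}{|t|}\,dt+\frac CT\le C\beta .
\]

(ii) For $0\le t<1/(2B)$,
\[
K(t)\le\frac{\sigma^2t^2}2\cdot\frac{1+Bt}{1-Bt}\le\frac{\sigma^2t^2}{2(1-2Bt)} .
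\]
Apply Markov's inequality to $e^{tS}$ with $t=x/(\sigma^2+2Bx)$.

(iii) By Chebyshev's inequality, the interval $(-2\sigma,2\sigma)$ has probability at least $3/4$. It contains at most $4\sigma+1$ possible values of $S$, and $\dK(S)$ is at least half the mass of any atom.
\end{proof}

Thus, for the number of occurring events in a family with a dependency graph of bounded degree, the distance to normality is of exact order $1/\sigma$ whenever $\sigma\ge1$.

\begin{remark}
By Theorem~\ref{thm:degree}, $\Lambda$ may be replaced by $\Delta(1+\log q)$ in parts (i) and (ii). We have $1+\log q\le N\Delta A^2/\sigma^2$, and $q\le N/\Delta$ in the nontrivial range $\sigma\ge\Delta A$. Up to absolute constants, this form of (i) therefore contains both rates quoted in the introduction.
\end{remark}

\begin{example}
Call a field on $\mathbb Z^D$ \emph{$m$-dependent} if its restrictions to any two sets at $\ell^\infty$-distance greater than $m$ are independent. Its restriction to any finite set has a dependency graph with $\Lambda\le\Delta_3\le(6m+1)^D$. If the field is centered and bounded by $A$, then its sum over that set satisfies $\dK(S)\le C(6m+1)^DA/\sigma$. No stationarity, regularity of the set or growth of the variance is assumed.
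\end{example}

\begin{corollary}[Rosenthal]
For every local sum $S=\sum_vX_v$ and every $p\ge2$,
\[
\|S\|_p\le C\sqrt p\,\sigma+Cp\,\Lambda\Bigl(\frac1\Delta\sum_v\E|X_v|^p\Bigr)^{1/p}.
\]
\end{corollary}

\begin{proof}
Let $a=(\Delta^{-1}\sum_v\E|X_v|^p)^{1/p}$, which we may assume to be positive and finite. Put $Z_v=X_v\one\{|X_v|>a\}$, $S''=\sum_v(Z_v-\E Z_v)$ and $S'=S-S''$. Then $\sum_v\E|Z_v|^j\le\Delta a^j$ for $j\in\{2,p\}$, and \eqref{eq:var} gives $\|S'\|_2\le\sigma+\Delta a$. The local sum $S'$ has bound $2a$. Integrating Corollary~\ref{cor:BE}(ii) for $\pm S'$ gives
\[
\|S'\|_p\le C\sqrt p\,(\sigma+\Delta a)+Cp\Lambda a .
\]

Now partition $V$ into $\Delta$ classes, possibly empty, that contain no edges. Within each class the variables are independent. For independent centered $\xi_v$, Rosenthal's inequality (see \cite{Pin94}) states that
\[
\Bigl\|\sum_v\xi_v\Bigr\|_p\le Cp\sum_{j\in\{2,p\}}\Bigl(\sum_v\E|\xi_v|^j\Bigr)^{1/j}.
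\]
Summing over the classes and using H\"older's inequality, we get
\[
\|S''\|_p\le Cp\sum_{j\in\{2,p\}}\Delta^{1-1/j}(\Delta a^j)^{1/j}\le Cp\Delta a .
\]
Adding the two bounds and using $\Delta\le\Lambda$ completes the proof.
\end{proof}

\subsection{The Theorems of Lindeberg and L\'evy}

We now consider a triangular array. For each $k$, the variables $(X_{k,v})_{v\in V_k}$ have a dependency graph $G_k$ with parameters $\Delta(k)$ and $\Lambda(k)$, and $S_k=\sum_vX_{k,v}$.

\begin{corollary}[Lindeberg]\label{cor:lindeberg}
Suppose that the variables are centered and square integrable, that $\sigma_k^2=\Var(S_k)>0$, and that for every $\epsilon>0$,
\begin{equation}\label{eq:lindeberg}
\frac{\Delta(k)}{\sigma_k^2}\sum_v\E\Bigl[X_{k,v}^2\,\one\{|X_{k,v}|>\epsilon\sigma_k/\Lambda(k)\}\Bigr]\longrightarrow0 .
\end{equation}
Then $S_k/\sigma_k$ converges in law to $\mathcal N(0,1)$.
\end{corollary}

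\begin{proof}
Choose $\epsilon_k\to0$ so slowly that \eqref{eq:lindeberg} holds with $\epsilon=\epsilon_k$. Truncate at the level $\epsilon_k\sigma_k/\Lambda(k)$ and center both parts, writing $S_k=S_k'+S_k''$ with $S_k'$ the bounded part. By \eqref{eq:var}, $\Var(S_k'')=o(\sigma_k^2)$, so $\Var(S_k')\sim\sigma_k^2$. Corollary~\ref{cor:BE}(i) gives $\dK(S_k')=O(\epsilon_k)$, and Slutsky's lemma finishes the proof.
\end{proof}

For bounded degree, \eqref{eq:lindeberg} is exactly the classical Lindeberg condition. For $m$-dependent sequences we have $\Lambda\le6m+1$, and we recover the theorem of \cite{Jan21}. The last result requires no moments.

\begin{corollary}[L\'evy]
Suppose that $\Lambda(k)\max_v|X_{k,v}|\to0$ in probability. If $S_k-a_k$ converges in law for some constants $a_k$, then the limit is Gaussian, possibly degenerate.
\end{corollary}

\begin{proof}
Choose $\epsilon_k\to0$ with $\P(\Lambda(k)\max_v|X_{k,v}|>\epsilon_k)\to0$. Truncating each summand at $\epsilon_k/\Lambda(k)$ does not change the limit. Let $s_k^2$ be the variance of the truncated sum. If $\liminf s_k=0$, then the limit is degenerate. Otherwise Corollary~\ref{cor:BE}(i) shows that the standardized truncated sums converge to $\mathcal N(0,1)$, and the convergence of types theorem gives the claim.
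\end{proof}

\section{Discussion and Conclusion}

For bounded summands on a dependency graph, the cumulants obey the same bound as in the independent case, with $A$ replaced by $\Lambda A$. Table~\ref{tab:summary} compares the resulting estimates with earlier ones.

\begin{table}[h!]
\centering
\caption{Estimates for local sums with bound $A$, up to absolute constants.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Quantity} & \textbf{Earlier bound} & \textbf{This paper}\\ \midrule
$|\kappa_n(S)|/n!$ & $N\Delta A^2(C\Delta A)^{n-2}$ \ \cite{FMN16} & $\sigma^2(C\Lambda A)^{n-2}$\\[0.5ex]
Kolmogorov distance & $\Delta A\log(2+N/\Delta)/\sigma$ \ \cite{FMN16,DGTT21} & $\Lambda A/\sigma$\\[0.5ex]
Bernstein variance term & $\Delta\sum_v\Var(X_v)$ \ \cite{Jan04} & $\sigma^2$\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{The Role of Positivity.}
The tree bound uses only the factorization of moments and their sizes. The packing inequality also uses that the law stays positive after it is tilted in many distant regions at once. Exact independence makes the effects of these tilts on the variance add up with no error. Under mixing there are error terms, and they need not be small compared with $\sigma^2$.

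\paragraph{The Remaining Logarithm.}
The logarithm in $\Lambda$ arises because the two copies of $S$ in \eqref{eq:wick} can link regions at distance three. It disappears whenever $\Delta_3=O(\Delta)$. We leave open whether $\sigma/(\Delta A)\to\infty$ implies asymptotic normality for every sequence of dependency graphs of unbounded degree.

\begin{thebibliography}{DGTT21}

\bibitem[Cra26]{Cra26}
\emph{A sharper Cram\'er-type moderate deviation bound under local dependence}.
Preprint, arXiv:2612.39049, 2026.

\bibitem[CS04]{CS04}
L.~H.~Y. Chen and Q.-M. Shao.
Normal approximation under local dependence.
\emph{Ann. Probab.}, 32:1985--2028, 2004.

\bibitem[DGTT21]{DGTT21}
T.-C. Dinh, S.~Ghosh, H.-S. Tran and M.-H. Tran.
Quantitative Marcinkiewicz's theorem and central limit theorems: applications to spin systems and point processes.
arXiv:2107.08469, 2021.

\bibitem[DJS22]{DJS22}
H.~D\"oring, S.~Jansen and K.~Schubert.
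The method of cumulants for the normal approximation.
\emph{Probab. Surv.}, 19:185--270, 2022.

\bibitem[EF21]{EF21}
A.~Eremenko and A.~Fryntov.
Stability in the Marcinkiewicz theorem.
arXiv:2106.14078, 2021.

\bibitem[Fel71]{Fel71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications, Vol.~II}.
Wiley, second edition, 1971.

\bibitem[FMN16]{FMN16}
V.~F\'eray, P.-L. M\'eliot and A.~Nikeghbali.
\emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}.
Springer, 2016.

\bibitem[HL16]{HL16}
A.~E. Holroyd and T.~M. Liggett.
Finitely dependent coloring.
\emph{Forum Math. Pi}, 4:e9, 2016.

\bibitem[Jan88]{Jan88}
S.~Janson.
Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs.
\emph{Ann. Probab.}, 16:305--312, 1988.

\bibitem[Jan04]{Jan04}
S.~Janson.
Large deviations for sums of partly dependent random variables.
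\emph{Random Structures Algorithms}, 24:234--248, 2004.

\bibitem[Jan21]{Jan21}
S.~Janson.
A central limit theorem for $m$-dependent variables.
arXiv:2108.12263, 2021.

\bibitem[JL24]{JL24}
M.~Janisch and T.~Leh\'ericy.
Berry--Esseen-type estimates for random variables with a sparse dependency graph.
\emph{J. Theoret. Probab.}, 37, 2024.

\bibitem[MS19]{MS19}
M.~Michelen and J.~Sahasrabudhe.
Central limit theorems and the geometry of polynomials.
arXiv:1908.09020, 2019.

\bibitem[Pen67]{Pen67}
O.~Penrose.
Convergence of fugacity expansions for classical systems.
In \emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.

\bibitem[Pin94]{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Rin94]{Rin94}
Y.~Rinott.
On normal approximation rates for certain sums of dependent random variables.
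\emph{J. Comput. Appl. Math.}, 55:135--143, 1994.

\bibitem[Rog32]{Rog32}
W.~Rogosinski.
\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen.
\emph{Math. Z.}, 35:93--121, 1932.

\bibitem[Zha25]{Zha25}
J.~Zhang.
Explicit universal bounds for cumulants via moments.
arXiv:2510.05739, 2025.

\end{thebibliography}

\end{document}
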